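# Linearly Many Moves for Metric Labeling

Claude

*Autonomous unpublished manuscript*

## Abstract

In metric labeling, we minimize a sum of arbitrary unary potentials and weighted distances between the labels of neighboring variables. Move-making algorithms, which solve a sequence of minimum $st$-cut problems, are known to match the guarantees of several rounding procedures for the linear programming (LP) relaxation once they have converged. We ask how much of this match can be obtained with a number of cuts that depends on the number of labels $h$, but not on the graph or its potentials. For the standard algorithm, very little can: under the uniform metric, every fixed sequence of expansion moves, however long, has a multiplicative bound of at least $h/16$, although the bound at convergence is 2. We then design a randomized algorithm that achieves $2+\epsilon$ in expectation, relative to the LP solution, with $O(h\log(1/\epsilon))$ cuts. The construction extends to interval moves for any distance function. In particular, it achieves $2+\sqrt2+\epsilon$ for the linear metric truncated at $M$ with $O((h/M)\log(1/\epsilon))$ cuts.

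## 1 Introduction

A pairwise Markov random field scores each assignment of labels to the vertices of a graph by an energy, which has one term per vertex and one per edge. When the edge terms are multiples of a common distance between labels, minimizing the energy is the NP-hard metric labeling problem [7]. One way to approximate it is to solve an LP relaxation and round the solution [4, 7]. Another is move-making, which improves a labeling by repeated minimum $st$-cut computations [2, 6, 10, 11]. Kumar [9] paired three families of rounding procedures with move-making algorithms that imitate them, with the aim of obtaining the accuracy of rounding at the price of a few cuts.

The accuracy and the price in this comparison refer to different labelings. Multiplicative bounds are proved for a labeling that no move improves [2, 9, 11], as are the finer connections between moves and the LP [8, 12]. The running time stated in [9], on the other hand, allows $O(h/q)$ moves, where $q$ is the number of labels offered by a move. That count is attributed to Gupta and Tardos [6]. However, their argument chooses the moves at random, and it needs an additional factor that is logarithmic in the initial energy.

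We therefore study the multiplicative bound that is available after a number of cuts that does not depend on the instance. We first prove that no fixed order of expansion moves obtains a bound of $o(h)$ in this way. In particular, the $O(h/q)$ count does not hold for the algorithm of [9]. We then show that the count can be achieved, at an arbitrarily small loss in the bound, by a different algorithm. It alternates between merging labels in pairs and making random moves. To our knowledge, it is the first algorithm to obtain a constant bound for the uniform metric with $O(h)$ cuts, and the first to do so for the truncated linear metric with $O(h/M)$ cuts. The proofs are in the appendices.

## 2 Preliminaries

**Metric Labeling.** We are given $n$ variables, a set $\mathbf E$ of $m$ edges with weights $w_{ab}\ge0$, and labels $\mathbf L=\{1,\dots,h\}$. The distance $d$ is symmetric, zero on the diagonal and positive elsewhere. We do not assume the triangle inequality unless we call $d$ a metric. The energy of $\mathbf x\in\mathbf L^n$ is $Q(\mathbf x)=\Theta(\mathbf x)+P(\mathbf x)$, where

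$$\Theta(\mathbf x)=\sum_a\theta_a(x_a),\qquad P(\mathbf x)=\sum_{(a,b)\in\mathbf E}w_{ab}\,d(x_a,x_b).$$

The unary potentials $\theta_a$ take arbitrary real values. The uniform metric has $d(i,j)=1$ for all $i\neq j$.

**Multiplicative Bound.** An algorithm has multiplicative bound $B$ if, on every input, its output $\hat{\mathbf x}$ satisfies $Q(\hat{\mathbf x})\le\Theta(\mathbf x^*)+B\,P(\mathbf x^*)$, where $\mathbf x^*$ is an optimal labeling. As in [9], the input includes the initial labeling if the algorithm uses one.

**Linear Programming Relaxation.** A feasible solution $\mathbf y$ consists of a distribution $y_a$ over labels for each variable, and a joint distribution $y_{ab}$ with marginals $y_a$ and $y_b$ for each edge. An energy $F$ with potentials $f_a$ and $f_{ab}$ extends to such solutions by

$$F(\mathbf y)=\sum_a\sum_i y_a(i)f_a(i)+\sum_{(a,b)\in\mathbf E}\sum_{i,j}y_{ab}(i,j)f_{ab}(i,j).$$

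A rounding procedure with approximation factor $B$ turns $\mathbf y$ into a random labeling with

$$\mathbb E\,Q(\hat{\mathbf x})\le\Theta(\mathbf y)+B\,P(\mathbf y).\tag{1}$$

Our algorithms never compute an LP solution, but they satisfy inequalities of the form (1) for every feasible $\mathbf y$. Taking $\mathbf y=\mathbf x^*$ gives a multiplicative bound in expectation.

**Submodular Energy Function.** An energy over ordered labels is submodular if

$$f_{ab}(i,j)+f_{ab}(i+1,j+1)\le f_{ab}(i,j+1)+f_{ab}(i+1,j)$$

for all edges and labels. We use two standard facts about such an energy $F$. It can be minimized by one minimum $st$-cut [14]. Its LP relaxation is tight, that is, $\min_{\mathbf x}F(\mathbf x)\le F(\mathbf y)$ for every feasible $\mathbf y$ [16].

**Expansion Move.** An $\alpha$-expansion of $\mathbf x$ is a labeling in which each variable either keeps its label or takes the label $\alpha$. The expansion move for $\alpha$ replaces $\mathbf x$ by an $\alpha$-expansion of minimum energy [2].

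## 3 Fixed Schedules and Stalled Moves

A *schedule* is a finite sequence of labels $\alpha_1,\dots,\alpha_T$. Running it means making the corresponding expansion moves in order. A *sweep* is a run of $h$ consecutive moves with distinct labels. For a metric and $q=1$, the interval move-making algorithm of [9] is the expansion algorithm, which repeats one sweep until convergence.

A small example shows what can go wrong. Let $h$ be even, and join two variables by an edge of weight 1 under the uniform metric. Set $\theta_a(i)=\min\{i,h-i\}$ and $\theta_b(i)=h/2-\theta_a(i)$, so that the optimal energy is 1. Suppose that both variables have the same label, and the next label in cyclic order is offered. Moving both is an optimal move, and it leaves the energy at $h/2$. The pair can follow the schedule forever. Each variable hands its cost to the other just before its own best label is offered.

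This example depends on ties and on the cyclic order. The next theorem removes both restrictions.

**Theorem 1.** *Let $d$ be the uniform metric on $h\ge16$ labels. For every schedule of length $T\geq 1$, there is an instance with $O(hT)$ variables and an initial labeling such that every move has a unique optimum, and the final labeling satisfies*

$$Q(\hat{\mathbf x})>\Theta(\mathbf x^*)+\frac h{16}\,P(\mathbf x^*)$$

*for every optimal labeling $\mathbf x^*$. Conversely, every schedule that contains a sweep has multiplicative bound at most $h$.*

Thus, in the worst case, all the moves after the first sweep gain only a constant factor, even if the order changes from sweep to sweep. The bound at convergence is 2 [2], so the number of iterations of the expansion algorithm cannot be bounded by any function of $h$.

A gap between fixed and random orders is also known for coordinate descent, where it affects the rate of convergence [15]. Here the worst-case bound of a fixed order does not approach the converged bound at all.

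## 4 Nested Labels and Nested Moves

We now remain with the uniform metric, but draw labels independently at random. By the argument of Gupta and Tardos [6], $h$ random moves divide the expected excess over the bound of 2 by at least $e$. The issue is where to start. For example, the complete move of [9] has bound $h-1$, and starting from it leads to $O(h\log h)$ moves. For $O(h)$ moves, this argument needs a starting point whose bound is already constant.

We obtain the starting point by solving a problem with half as many labels. To state the recursion, call an energy over labels $\{1,\dots,k\}$ *quasi-uniform* with scale $\Delta$ if it has the form

$$R(\boldsymbol\sigma)=\sum_a\phi_a(\sigma_a)+\sum_{(a,b)\in\mathbf E}w_{ab}\,\psi_{ab}(\sigma_a,\sigma_b),$$

where $\psi_{ab}(i,j)=\Delta$ for $i\ne j$, and $0\le\psi_{ab}(i,i)\le\Delta$.

Algorithm 1 pairs the labels and solves each two-label problem exactly (step 2). The solutions serve as the labels of a smaller quasi-uniform energy, which is handled recursively (steps 3-4). Random moves then repair the loss caused by pairing (step 5).

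---
**Algorithm 1** *The nested move-making algorithm.*

**input** A quasi-uniform energy $R$ with $k$ labels and scale $\Delta$.

1. If $k=1$, return the only labeling.
2. Partition the labels into $\lfloor k/2\rfloor$ pairs and at most one singleton. For each group $A$, compute a minimizer $\boldsymbol\sigma^A$ of $R$ over $A^n$.
3. Define a quasi-uniform energy $R'$ with scale $\Delta$, whose labels are the groups, by $\phi'_a(A)=\phi_a(\sigma^A_a)$ and $\psi'_{ab}(A,A)=\psi_{ab}(\sigma^A_a,\sigma^A_b)$.
4. Apply Algorithm 1 to $R'$. If it assigns the group $A$ to the variable $a$, set $\sigma_a=\sigma_a^A$.
5. Starting from $\boldsymbol\sigma$, make $k$ expansion moves for $R$ with independent, uniformly random labels. Return the result.

---

Step 2 is a fusion move [13], and treating partial solutions as labels is the idea behind hierarchical graph cuts [5, 9, 10]. Following a coarse solution by a fixed amount of refinement is the nested iteration of multigrid methods [3]. Label coarsening has also been used as a heuristic for energy minimization [1].

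What we prove is that the two operations balance. Pairing adds at most 2 to the bound, whatever the number of labels, and step 5 divides the excess by $e$. Hence the excess never passes the solution of $\gamma=(\gamma+2)/e$, which is

$$\gamma=\frac2{e-1}<1.17.$$

**Theorem 2.** *Let $d$ be the uniform metric and let $r\ge0$ be an integer. Apply Algorithm 1 to $Q$, and then make $rh$ further expansion moves with independent, uniformly random labels. This solves at most $(r+4)h$ minimum $st$-cut problems. For every feasible solution $\mathbf y$ of the LP relaxation, the output satisfies*

$$\mathbb E\,Q(\hat{\mathbf x})\le\Theta(\mathbf y)+(2+\gamma e^{-r})\,P(\mathbf y).$$

Every cut is computed on a graph with $n+2$ nodes and $O(n+m)$ arcs. For the price of four sweeps the bound is below 3.17, and for the price of nine it is below 2.01. Solving the LP and applying the rounding of [7] gives 2. If each random move is replaced by the best available move, the same guarantee holds deterministically with $O((r+1)h^2)$ cuts.

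The linear dependence on $h$ is optimal for algorithms of this kind. Suppose that each cut lets the variables choose between two labelings, each of which is constant or was computed earlier. The output of $T$ cuts then uses at most $T+1$ labels. On $h$ isolated variables with distinct best labels, a finite bound therefore requires $T\ge h-1$.

## 5 Nested Intervals and Interval Moves

We next consider an arbitrary distance function and an interval length $q$. Let $\mathcal I$ consist of the $h+q-1$ intervals $\{z,\dots,z+q-1\}\cap\mathbf L$ with $2-q\le z\le h$, counted with multiplicity. Each label lies in exactly $q$ of them.

In the interval move for $I$ [9, 11], a variable either takes a label in $I$ or keeps its current label. We denote the latter choice by $\bullet$, and order it after all the labels of $I$. An edge with current labels $(u,v)$ uses a submodular *overestimate* $g^I_{uv}$ on $(I\cup\{\bullet\})^2$. We require that, for all $i,j\in I$,

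$$g^I_{uv}(i,i)=0,\qquad g^I_{uv}(\bullet,\bullet)=d(u,v),$$

$$g^I_{uv}(i,j)\ge d(i,j),\qquad g^I_{uv}(i,\bullet)\ge d(i,v),\qquad g^I_{uv}(\bullet,j)\ge d(u,j).$$

The move minimizes the energy with $d$ replaced by these functions, which takes one cut. In [9] the overestimates come from a small linear program. Our analysis applies to any choice with the above properties.

Write $[i]_I=i$ if $i\in I$, and $[i]_I=\bullet$ otherwise. Define

$$D(i,j;u,v)=\sum_{I\in\mathcal I:\ I\cap\{i,j\}\ne\emptyset}g^I_{uv}([i]_I,[j]_I),\qquad B=\frac1q\max_{i\ne j,\,u,\,v}\frac{D(i,j;u,v)}{d(i,j)}.\tag{2}$$

This is the expression given in [9, Lemma 6 of the supplement] for the bound at convergence. Let $G$ be the largest value taken by any overestimate, and put

$$\rho=\min_i\max_u d(i,u),\qquad \lambda=G/\rho,\qquad K=\left\lceil\frac{h+q-1}{q}\right\rceil.$$

None of these quantities depends on the graph, its weights or its unary potentials.

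Algorithm 2 solves one problem for each interval of a randomly shifted partition (steps 1-2). It combines the solutions using Algorithm 1 (steps 3-4), and finishes with random interval moves (step 5).

---
**Algorithm 2** *The nested interval move-making algorithm.*

**input** Unary potentials, edge weights, overestimates $g^I_{uv}$, an integer $r\ge0$.

1. Pick a residue modulo $q$ uniformly at random. The intervals whose index $z$ has this residue form a partition $\mathcal P$ of $\mathbf L$.
2. For each $I\in\mathcal P$, compute a minimizer $\mathbf x^I$ over $I^n$ of $F^I(\mathbf x)=\Theta(\mathbf x)+\sum_{(a,b)\in\mathbf E}w_{ab}\,g^I_{11}(x_a,x_b)$.
3. Define a quasi-uniform energy $R$ with label set $\mathcal P$ and scale $G$ by $\phi_a(I)=\theta_a(x^I_a)$ and $\psi_{ab}(I,I)=g^I_{11}(x^I_a,x^I_b)$.
4. Apply Algorithm 1 to $R$. If it assigns $I$ to the variable $a$, set $x_a=x^I_a$.
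5. Starting from $\mathbf x$, make $rK$ interval moves with independent, uniformly random $I\in\mathcal I$. Return the result.

---

**Theorem 3.** *For every distance function, Algorithm 2 solves at most $(r+5)K$ minimum $st$-cut problems. For every feasible solution $\mathbf y$ of the LP relaxation, its output satisfies*

$$\mathbb E\,Q(\hat{\mathbf x})\le\Theta(\mathbf y)+(1+3\lambda e^{-r})\,B\,P(\mathbf y).$$

In the standard cases, $\lambda$ is at most an absolute constant. We thus recover the bounds of [2] and [4, 11] with a number of cuts that is independent of the instance.

**Corollary 1.** *Let $0<\epsilon\le1/2$. Inequality (1) can be achieved for all feasible $\mathbf y$ with the following factors and numbers of cuts. Here $d_{\max}$ and $d_{\min}$ are the largest and smallest nonzero distances.*

| Distance | Factor | Cuts |
|---|---|---|
| Any metric | $(2+\epsilon)\,d_{\max}/d_{\min}$ | $O(h\log(1/\epsilon))$ |
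| $\min\{\lvert i-j\rvert,M\}$, $1\le M\le h-1$ | $2+\sqrt2+\epsilon$ | $O((h/M)\log(1/\epsilon))$ |
| $\min\{(i-j)^2,M\}$, $1\le M\le(h-1)^2$ | $O(\sqrt M)$ | $O(h/\sqrt M)$ |

Each cut in Algorithm 2 is computed on a graph with $O(nq)$ nodes and $O(nq+mq^2)$ arcs. For $q\le h$ and fixed $\lambda$ and $\epsilon$, reaching the bound $(1+\epsilon)B$ therefore costs as much as $O(h/q)$ interval moves. This is the running time stated in [9].

## 6 Discussion

With a budget of cuts that is independent of the instance, the order of the moves determines the guarantee. A fixed schedule of expansion moves stays a factor $\Omega(h)$ away from the rounding procedure that it imitates. Nested random moves come within $1+\epsilon$ of it for the price of $O(\log(1/\epsilon))$ sweeps. Both statements concern the worst case, and we have not tested the algorithms on practical instances.

Two questions remain. First, can a number of cuts depending only on $h$ attain the $O(\log h)$ bound of hierarchical moves for general metrics [10]? The known analysis needs the solution for each cluster to be accurate on an unknown subset of the variables, whereas our analysis of random moves controls only the total energy. Second, can a deterministic algorithm attain a constant bound for the uniform metric with $o(h^2)$ cuts?

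## References

[1] S. Bagon and M. Galun. A unified multiscale framework for discrete energy minimization. arXiv preprint, 2012.

[2] Y. Boykov, O. Veksler, and R. Zabih. Fast approximate energy minimization via graph cuts. *PAMI*, 2001.

[3] A. Brandt. Multi-level adaptive solutions to boundary-value problems. *Mathematics of Computation*, 1977.

[4] C. Chekuri, S. Khanna, J. Naor, and L. Zosin. A linear programming formulation and approximation algorithms for the metric labeling problem. *SIAM Journal on Discrete Mathematics*, 2005.

[5] A. Delong, L. Gorelick, O. Veksler, and Y. Boykov. Minimizing energies with hierarchical costs. *IJCV*, 2012.

[6] A. Gupta and E. Tardos. A constant factor approximation algorithm for a class of classification problems. In *STOC*, 2000.

[7] J. Kleinberg and E. Tardos. Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields. *JACM*, 2002.

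[8] N. Komodakis and G. Tziritas. Approximate labeling via graph cuts based on linear programming. *PAMI*, 2007.

[9] M. P. Kumar. Rounding-based moves for metric labeling. In *NIPS*, 2014.

[10] M. P. Kumar and D. Koller. MAP estimation of semi-metric MRFs via hierarchical graph cuts. In *UAI*, 2009.

[11] M. P. Kumar, O. Veksler, and P. Torr. Improved moves for truncated convex models. *JMLR*, 2011.

[12] H. Lang, D. Sontag, and A. Vijayaraghavan. Graph cuts always find a global optimum for Potts models (with a catch). In *ICML*, 2021.

[13] V. Lempitsky, C. Rother, S. Roth, and A. Blake. Fusion moves for Markov random field optimization. *PAMI*, 2010.

[14] D. Schlesinger and B. Flach. Transforming an arbitrary minsum problem into a binary one. Technical report, TU Dresden, 2006.

[15] R. Sun and Y. Ye. Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. *Mathematical Programming*, 2021.

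[16] T. Werner. A linear programming approach to max-sum problem: A review. *PAMI*, 2007.

## Appendix A: Proof of Theorem 1

We begin with the upper bound.

**Lemma 1.** *Under the uniform metric, the labeling at the end of any sweep has energy at most $\Theta(\mathbf x^*)+hP(\mathbf x^*)$.*

*Proof.* Rename the labels so that the sweep is $1,\dots,h$, and let it pass through the labelings $\mathbf x^0,\dots,\mathbf x^h$. Define

$$z^t_a=\begin{cases}x^{t-1}_a&\text{if }x^*_a<t,\\ t&\text{if }x^*_a=t,\\ x^t_a&\text{if }x^*_a>t.\end{cases}$$

Then $\mathbf z^t$ is a $t$-expansion of $\mathbf x^{t-1}$, so

$$Q(\mathbf x^h)\le Q(\mathbf x^h)+\sum_{t=1}^h\big(Q(\mathbf z^t)-Q(\mathbf x^t)\big).$$

On the right, the unary terms of $a$ telescope to $\theta_a(x^*_a)$. Consider an edge with $x_a^*=i\le j=x_b^*$. Its terms with $t<i$ vanish, and those with $t>j$ telescope. What remains is $w_{ab}$ times

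$$\sum_{t=i}^jd(z^t_a,z^t_b)-\sum_{t=i}^{j-1}d(x^t_a,x^t_b).$$

This is 0 if $i=j$, and at most $h$ otherwise. $\square$

Later moves do not increase the energy, so the second part of the theorem follows.

For the lower bound, we build a region of variables for each label but one. The regions pass a fixed amount of excess energy among themselves, so that a region holds none when its label is offered. We first do this with ties, and then break the ties.

**Active Moves.** Reserve the label $\bot=h$. Let $k=h-1$ and $\mathbf L'=\{1,\dots,k\}$. Start a list with three distinct labels $\beta_{-2},\beta_{-1},\beta_0\in\mathbf L'$, and read the schedule in order. A move is *active* if its label is neither $\bot$ nor one of the last three entries of the list. In that case, append its label to the list.

Let $\beta_1,\dots,\beta_S$ be the appended labels. Extend the sequence within $\mathbf L'$ to all integer indices, keeping any four consecutive entries distinct. After exactly $s$ active moves, the next move is either active with label $\beta_{s+1}$, or inactive with a label in $\{\bot,\beta_{s-2},\beta_{s-1},\beta_s\}$.

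**Stored Energy.** Let $\mu=\lfloor k/2\rfloor-4$. For each integer $t$, choose a set $H_t\subseteq\mathbf L'$ of size $\lceil k/2\rceil$ that avoids the $\mu+4$ entries $\beta_{t-2},\dots,\beta_{t+\mu+1}$. For $\alpha\in\mathbf L'$, put

$$W_\alpha(s)=\frac k8\,\big|\{t:\ s-\mu<t\le s,\ \alpha\in H_t\}\big|,\qquad\Lambda=\frac k8\,\mu\left\lceil \frac k2\right\rceil.$$

By construction,

$$\sum_\alpha W_\alpha(s)=\Lambda,\qquad|W_\alpha(s+1)-W_\alpha(s)|\le\frac k8,\tag{3}$$

$$W_\alpha(s)>0\ \Longrightarrow\ \alpha\notin\{\beta_{s-2},\dots,\beta_{s+2}\}.\tag{4}$$

**Attached Variables.** Let $Z$ and $N$ be disjoint sets of labels, and let $W>0$. To *attach* a new variable $v$ to a parent $p$ with parameters $(W,Z,N)$, we add three terms to the energy:

- an edge $(v,p)$ of weight $W$;
- a unary term for $v$, equal to $0$ on $Z$, to $W$ on $N$, and to $2W$ elsewhere;
- a unary term for $p$, equal to $0$ on $Z$ and to $-W$ elsewhere.

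We call the sum of these terms the *excess* of $v$. The excess is zero if

$$x_v=x_p\in Z\cup N,\qquad\text{or}\qquad x_v\in Z\ \text{ and }\ x_p\notin Z.\tag{5}$$

In all other cases it is at least $W$. It equals $W$ if $x_v=x_p\notin Z\cup N$.

**The Base Instance.** For each $\alpha\in\mathbf L'$, create a *port* $p_\alpha$ with a unary term equal to $-3k/4$ at $\alpha$ and to $0$ elsewhere. Join every two ports by an edge of weight 1. We call these unary and edge terms the *port terms*. For each $\alpha$ and each $0\le t\le S$ with $W_\alpha(t)>0$, attach two further variables, both with $W=W_\alpha(t)$:

| Variable | Parent | $Z$ | $N$ |
|---|---|---|---|
| cell $v_{\alpha,t}$ | $p_\alpha$ | $\{\alpha,\beta_{t+2}\}$ | $\{\beta_{t-1},\beta_{t+1}\}$ |
| lock $u_{\alpha,t}$ | $v_{\alpha,t}$ | $\{\alpha,\beta_{t+1}\}$ | $\{\beta_t\}$ |

By (4), the five labels $\alpha,\beta_{t-1},\dots,\beta_{t+2}$ are distinct. The resulting energy $Q_0$ is the sum of the port terms and all the excesses. Let $\mathbf x^\circ$ assign $\alpha$ to $p_\alpha$ and to all of its cells and locks.

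**Lemma 2.** *The labeling $\mathbf x^\circ$ is the unique minimizer of $Q_0$. Its energy is less than $-3k/4$, and its pairwise cost is $k(k-1)/2$.*

*Proof.* Suppose that exactly $j$ ports $p_\alpha$ have their own label $\alpha$. If $j=0$, the port terms are non-negative. If $j\ge1$, they sum to at least

$$\frac{j(j-1)}2+(k-j)(j-1)-\frac{3kj}4.$$

This function is concave in $j$. It equals $-3k/4$ at $j=1$, and takes the smaller value $-k^2/4-k/2$ at $j=k$, where the estimate is exact. Hence the port terms are minimized only when $j=k$. Given these port labels, (5) shows that all excesses vanish exactly when every cell and lock of $p_\alpha$ has label $\alpha$. In that labeling, only the edges between ports are cut. $\square$

We now describe the intended trajectory. Put $\mathbf x^{-3}=\mathbf x^\circ$. For $s=-2,\dots,S$, obtain $\mathbf x^s$ from $\mathbf x^{s-1}$ by assigning $\beta_s$ to the following variables:

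- every port;
- every cell $v_{\alpha,t}$ with $|t-s|\le1$, or whose set $Z$ contains $\beta_s$;
- every lock $u_{\alpha,t}$ whose cell was just selected, provided that $t=s$ or the lock's set $Z$ contains $\beta_s$.

Thus $\mathbf x^s$ is a $\beta_s$-expansion of $\mathbf x^{s-1}$. The initial labeling of the base instance is $\mathbf x^0$.

**Lemma 3.** *For $0\le s\le S$, we have $Q_0(\mathbf x^s)=\Lambda-3k/4$. Moreover, no $\ell$-expansion of $\mathbf x^s$ has lower energy if $\ell\in\{\bot,\beta_{s-2},\beta_{s-1},\beta_s\}$, or if $s<S$ and $\ell=\beta_{s+1}$.*

*Proof.* All ports have the label $\beta_s$ in $\mathbf x^s$, so the port terms sum to $-3k/4$.

The cell $v_{\alpha,s}$ has label $\beta_s\notin Z\cup N$, and hence excess $W_\alpha(s)$. The cells $v_{\alpha,s\pm1}$ have label $\beta_s\in N$, and hence zero excess. A cell $v_{\alpha,t}$ leaves its set $Z$ only at time $t-1$, and returns at time $t+2$. So every other cell has a label in $Z$, and it agrees with its port whenever $\beta_s\in Z$. By (5), its excess is zero.

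The lock $u_{\alpha,s}$ agrees with its cell on $\beta_s\in N$. Every other lock has a label in its own set $Z$, and agrees with its cell whenever the cell has a label in that set. All locks therefore have zero excess. The first claim now follows from (3).

Consider an $\ell$-expansion of $\mathbf x^s$. Let $J$ be the set of $\alpha$ whose port changes label, and let $j=\min\{|J|,k-|J|\}$. We claim that the port terms sum to at least

$$-\frac{3k}4+\frac{jk}8.\tag{6}$$

If $j=0$, all ports agree, and the claim holds. Otherwise the ports use two labels, and the sum is at least $j(k-j)-3k/2$. It remains to check that $j(k-j)-jk/8\ge3k/4$ for $1\le j\le k/2$. The left side is concave, and the inequality holds at both endpoints because $k\ge8$.

Suppose first that $\ell\ne\beta_{s+1}$. If the cell $v_{\alpha,s}$ keeps the label $\beta_s$, it violates (5). If it changes to $\ell$, then $\ell\notin\{\alpha,\beta_s,\beta_{s+1}\}$ by (4). Its lock, which has label $\beta_s$ or $\ell$, then violates (5). In both cases the two variables have total excess at least $W_\alpha(s)$. The excesses therefore sum to at least $\Lambda$.

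Suppose next that $\ell=\beta_{s+1}$. The cells $v_{\alpha,s}$ and $v_{\alpha,s+1}$, where they exist, have labels in $\{\beta_s,\beta_{s+1}\}$. Neither label belongs to the set $Z$ of either cell. If $\alpha\notin J$, the label of the port lies outside $Z\cup N$ for $v_{\alpha,s}$. If $\alpha\in J$, the same is true for $v_{\alpha,s+1}$. The excesses therefore sum to at least

$$\sum_{\alpha\notin J}W_\alpha(s)+\sum_{\alpha\in J}W_\alpha(s+1)\ \ge\ \Lambda-\frac{jk}8,$$

where we applied (3) to the smaller of $J$ and its complement. In either case, adding (6) completes the proof. $\square$

**Lemma 4.** *There is a uniform-metric energy $Q_1$, on the base variables and $S+1$ new variables, with the following property for every $\eta>0$. Run the schedule on $Q_0+\eta Q_1$, starting from $\mathbf x^0$ with the new variables labeled $\bot$. Then every move has a unique optimum, and the base variables end at $\mathbf x^S$.*

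*Proof.* Call the new variables $c_1,\dots,c_{S+1}$ the *clock*. For $1\le t\le S$, join $c_t$ by a *steering edge* of weight $2^t$ to each base variable whose label differs between $\mathbf x^{t-1}$ and $\mathbf x^t$. Let $U$ exceed the total weight of the steering edges. The other terms of $Q_1$ are as follows.

- Each base variable has unary cost $-1$ at its label in $\mathbf x^0$, cost $U$ at $\bot$, and cost $0$ elsewhere.
- Consecutive clock variables are joined by an edge of weight $2U$.
- Each $c_t$ has unary cost $3U$ at $\bot$, cost $0$ at $\beta_t$ if $t\le S$, and cost $9U$ at all other labels.

In *state* $s$, the base variables are labeled by $\mathbf x^s$, the variable $c_t$ has label $\beta_t$ for $t\le s$, and the rest of the clock has label $\bot$. Suppose that we are in state $s$ after $s$ active moves, and that the next move has label $\ell$. Put $s'=s+1$ if this move is active, and $s'=s$ otherwise. We show that state $s'$ is the unique minimizer of $Q_1$ among the $\ell$-expansions of state $s$.

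First consider the clock, with the base variables labeled arbitrarily. No clock variable takes a label of cost $9U$, since undoing this saves at least $6U$ and its edges weigh less than $5U$ in total.

If $\ell\ne\bot$, the only clock variables that can still change are the $c_t$ with $s<t\le S$ and $\beta_t=\ell$. Their clock neighbors neither have nor take the label $\ell$. Apart from the steering edges, switching $c_t$ changes $Q_1$ by $-U$ if $t=s+1$, and by $+U$ otherwise. The steering edges cannot reverse either sign.

If $\ell=\bot$, returning $j\ge1$ clock variables to $\bot$ costs $3Uj$. It saves at most $2Uj$ on clock edges, because the edge $(c_t,c_{t+1})$ can become uncut only if $c_t$ returns. It saves less than $U$ on steering edges. Hence no variable returns. In all cases, the clock must be as in state $s'$.

With the clock fixed, $Q_1$ is a sum of separate terms for the base variables. Suppose that a base variable last changed along $\mathbf x^0,\dots,\mathbf x^{s'}$ at time $t$, with $t=0$ if it never changed. Measure its savings against paying for all of its steering edges and no unary cost. Its label in $\mathbf x^{s'}$ saves at least $2^t$. Any other label in $\mathbf L'$ saves at most $2^t-1$, and $\bot$ saves a negative amount. So state $s'$ is the unique minimizer of $Q_1$.

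By Lemma 3, state $s'$ also minimizes $Q_0$ over these expansions. It is therefore the unique optimum of the move, and the lemma follows by induction. $\square$

Finally, take $Q=Q_0+\eta Q_1$, which has $O(hT)$ variables. For small $\eta$, Lemma 2 shows that every optimal labeling $\mathbf x^*$ agrees with $\mathbf x^\circ$ on the base variables. Using Lemmas 2-4 and $\mu\ge(h-10)/2$, we obtain

$$\lim_{\eta\to0}\frac{Q(\hat{\mathbf x})-\Theta(\mathbf x^*)}{P(\mathbf x^*)}=1+\frac{Q_0(\mathbf x^S)-Q_0(\mathbf x^\circ)}{k(k-1)/2}\ \ge\ 1+\frac{\Lambda}{k(k-1)/2}\ \ge\ 1+\frac\mu8\ >\ \frac h{16}.$$

A sufficiently small $\eta>0$ gives the instance required by Theorem 1.

## Appendix B: Proof of Theorem 2

A *test* $t$ is a family of maps $t_a$, one for each variable, from the labels of one problem to the labels of another. Pushing forward the distributions of a feasible solution $\mathbf y$ gives a feasible solution $t\mathbf y$, with

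$$F(t\mathbf y)=\sum_{a,i}y_a(i)\,f_a(t_a(i))+\sum_{(a,b),i,j}y_{ab}(i,j)\,f_{ab}(t_a(i),t_b(j)).$$

If $F$ is submodular, the tightness of its relaxation gives

$$\min_{\mathbf x}F(\mathbf x)\le F(t\mathbf y).\tag{7}$$

The energy of a fixed labeling has the same form, with constant maps. We compare such expressions through their *unary coefficients*, which multiply $y_a(i)$, and their *edge coefficients*, which multiply $w_{ab}\,y_{ab}(i,j)$.

Both kinds of subproblem in Algorithm 1 are submodular. For a pair $\{i,j\}$, we have $\psi_{ab}(i,i)+\psi_{ab}(j,j)\le2\Delta$. For an $\alpha$-expansion of an edge with labels $(i,j)$, we need

$$\psi_{ab}(i,j)+\psi_{ab}(\alpha,\alpha)\le\psi_{ab}(i,\alpha)+\psi_{ab}(\alpha,j).$$

This is an equality if $\alpha\in\{i,j\}$. Otherwise the right side is $2\Delta$, and it holds as well.

For a feasible solution over any label set, define

$$C(\mathbf y)=\Delta\sum_{(a,b)\in\mathbf E}w_{ab}\sum_{i\ne j}y_{ab}(i,j).$$

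The first lemma is the averaging argument of [2, 6], applied to a fractional solution.

**Lemma 5.** *Let $\tau=R(\mathbf y)+C(\mathbf y)$. If $\boldsymbol\sigma'$ is obtained from $\boldsymbol\sigma$ by an expansion move with a uniformly random label, then*

$$\mathbb E\,R(\boldsymbol\sigma')-\tau\le\Big(1-\frac1k\Big)\big(R(\boldsymbol\sigma)-\tau\big).$$

*Proof.* Let $t^\alpha_a(i)=\alpha$ if $i=\alpha$, and $t^\alpha_a(i)=\sigma_a$ otherwise. By (7), the move for $\alpha$ reaches an energy of at most $R(t^\alpha\mathbf y)$. Consider

$$R(\boldsymbol\sigma)+\sum_{\alpha=1}^k\big(R(t^\alpha\mathbf y)-R(\boldsymbol\sigma)\big).$$

Its unary coefficients are $\phi_a(i)$. Its edge coefficient is $\psi_{ab}(i,i)$ if $i=j$. If $i\ne j$, it is

$$\psi_{ab}(i,\sigma_b)+\psi_{ab}(\sigma_a,j)-\psi_{ab}(\sigma_a,\sigma_b)\le2\Delta.$$

The expression is therefore at most $\tau$. Hence $k\,(\mathbb E\,R(\boldsymbol\sigma')-R(\boldsymbol\sigma))\le\tau-R(\boldsymbol\sigma)$, which is the claim. $\square$

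**Lemma 6.** *Let $\pi$ send each label to its group in step 2 of Algorithm 1. Then $R'(\pi\mathbf y)\le R(\mathbf y)+2C(\mathbf y)$ and $C(\pi\mathbf y)\le C(\mathbf y)$.*

*Proof.* The second inequality holds because labels in different groups are different. For the first, let $t^A_a(i)=i$ if $i\in A$, and $t^A_a(i)=\sigma^A_a$ otherwise. By (7),

$$R'(\pi\mathbf y)\le R'(\pi\mathbf y)+\sum_A\big(R(t^A\mathbf y)-R(\boldsymbol\sigma^A)\big).$$

On the right, the unary coefficient for $i\in A$ is $\phi'_a(A)+\phi_a(i)-\phi_a(\sigma^A_a)=\phi_a(i)$. If $i$ and $j$ lie in the same group, the same cancellation leaves the edge coefficient $\psi_{ab}(i,j)$. Otherwise $R'$ contributes $\Delta$, the groups of $i$ and $j$ contribute at most $\Delta$ each, and the other groups contribute nothing. The total is at most $3\Delta=\psi_{ab}(i,j)+2\Delta$. $\square$

**Lemma 7.** *Algorithm 1 uses at most $4(k-1)$ cuts. For every feasible $\mathbf y$, its output satisfies $\mathbb E\,R(\hat{\boldsymbol\sigma})\le R(\mathbf y)+(1+\gamma)\,C(\mathbf y)$.*

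*Proof.* We use induction on $k$. Both claims are immediate for $k=1$.

Let $k\ge2$. The groups are disjoint, so the labeling $\boldsymbol\sigma$ of step 4 has the same energy under $R$ as the recursive output has under $R'$. The induction hypothesis for $\pi\mathbf y$ and Lemma 6 give

$$\mathbb E\,R(\boldsymbol\sigma)\le R'(\pi\mathbf y)+(1+\gamma)\,C(\pi\mathbf y)\le\tau+(2+\gamma)\,C(\mathbf y).$$

Apply Lemma 5 to each move of step 5, conditionally on the labeling before that move. We obtain

$$\mathbb E\,R(\hat{\boldsymbol\sigma})-\tau\le\Big(1-\frac1k\Big)^k(2+\gamma)\,C(\mathbf y)\le\frac{2+\gamma}{e}\,C(\mathbf y)=\gamma\,C(\mathbf y).$$

The number of cuts is at most $\lfloor k/2\rfloor+4(\lceil k/2\rceil-1)+k$. Since $k\le3\lfloor k/2\rfloor$, this is at most $4(k-1)$. $\square$

For the uniform metric, $Q$ is quasi-uniform with scale 1, and $C(\mathbf y)=P(\mathbf y)$. Thus $\tau=\Theta(\mathbf y)+2P(\mathbf y)$. Lemma 7 leaves an expected energy of at most $\tau+\gamma P(\mathbf y)$. By Lemma 5, a further $rh$ moves reduce this to at most $\tau+\gamma e^{-r}P(\mathbf y)$. This proves Theorem 2.

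## Appendix C: Proof of Theorem 3

We use the tests and coefficients of Appendix B, and first bound the energy of the starting point.

**Lemma 8.** *The labeling $\mathbf x$ in step 4 of Algorithm 2 satisfies $\mathbb E\,Q(\mathbf x)\le\Theta(\mathbf y)+(1+3\lambda)\,B\,P(\mathbf y)$.*

*Proof.* Fix $\mathcal P$, and let $\pi$ send each label to its interval in $\mathcal P$. Since $G\ge\max d$ and $g^I_{11}\ge d$ on $I\times I$, the energy $Q(\mathbf x)$ is at most the energy under $R$ of the output of Algorithm 1.

Let $t^I_a(i)=i$ if $i\in I$, and $t^I_a(i)=x^I_a$ otherwise. Lemma 7 with $\Delta=G$, together with (7), gives

$$\mathbb E\,[Q(\mathbf x)\mid\mathcal P]\le R(\pi\mathbf y)+(1+\gamma)\,C(\pi\mathbf y)+\sum_{I\in\mathcal P}\big(F^I(t^I\mathbf y)-F^I(\mathbf x^I)\big).$$

As in Lemma 6, the unary coefficients on the right are $\theta_a(i)$. If $i$ and $j$ lie in the same interval $I$, the edge coefficient is $g^I_{11}(i,j)$, which vanishes for $i=j$. Otherwise it is at most $G+(1+\gamma)G+2G<6G$.

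Now let $i\ne j$, and put $\kappa=\min\{|i-j|,q\}$. Exactly $\kappa$ intervals of $\mathcal I$ contain $i$ but not $j$, and exactly $\kappa$ contain $j$ but not $i$. Each interval belongs to $\mathcal P$ with probability $1/q$. The expected edge coefficient is therefore at most

$$\frac1q\sum_{I\ni i,j}g^I_{11}(i,j)+\frac{6G\kappa}q.$$

By (2), the first term is at most $B\,d(i,j)$. For the second, choose $v$ with $d(i,v)\ge\rho$ and $u$ with $d(u,j)\ge\rho$. Then

$$2\kappa\rho\le D(i,j;u,v)\le qB\,d(i,j),$$

so the second term is at most $3\lambda B\,d(i,j)$. $\square$

**Lemma 9.** *Let $\tau=\Theta(\mathbf y)+B\,P(\mathbf y)$. If $\mathbf x'$ is obtained from any labeling $\mathbf x$ by an interval move with a uniformly random $I\in\mathcal I$, then*

$$\mathbb E\,Q(\mathbf x')-\tau\le\Big(1-\frac q{h+q-1}\Big)\big(Q(\mathbf x)-\tau\big).$$

*Proof.* Let $\overline Q^I$ be the submodular energy minimized by the move for $I$. It is at least $Q$ on every labeling available to the move. With $t^I_a(i)=[i]_I$, inequality (7) shows that the move reaches an energy of at most $\overline Q^I(t^I\mathbf y)$. Consider

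$$q\,Q(\mathbf x)+\sum_{I\in\mathcal I}\big(\overline Q^I(t^I\mathbf y)-Q(\mathbf x)\big).$$

Its unary coefficients are $q\,\theta_a(i)$. If $n_{ij}\ge q$ intervals meet $\{i,j\}$, its edge coefficient is

$$D(i,j;x_a,x_b)-(n_{ij}-q)\,d(x_a,x_b)\le qB\,d(i,j).$$

This includes the case $i=j$, where $D=0$. The expression is therefore at most $q\tau$. Hence $(h+q-1)(\mathbb E\,Q(\mathbf x')-Q(\mathbf x))\le q\,(\tau-Q(\mathbf x))$, as required. $\square$

By Lemma 8, step 5 starts with an expected energy of at most $\tau+3\lambda BP(\mathbf y)$. By Lemma 9, its $rK$ moves reduce this to at most $\tau+3\lambda e^{-r}BP(\mathbf y)$. Since $|\mathcal P|\le K$, steps 2, 4 and 5 use at most $K$, $4K$ and $rK$ cuts respectively. This proves Theorem 3.

*Proof of Corollary 1.* For a metric, take $q=1$ and let the overestimates equal the true distances. They are submodular by the triangle inequality. We have $B\le2d_{\max}/d_{\min}$, $G=d_{\max}$ and $\rho\ge d_{\max}/2$. Thus $\lambda\le2$.

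For the truncated distances, we use overestimates in the style of [11]. Given an even convex function $f$ with $f(0)=0$, and a number $\delta>0$ with $f(\delta)\ge M$, place $\bullet$ at the position $\delta+\max I$. Let $g^I_{uv}$ be $f$ of the difference of the positions, except that $g^I_{uv}(\bullet,\bullet)=d(u,v)$. The only submodularity inequality that involves this entry is $d(u,v)\le2f(\delta)$, which holds. The others follow from convexity. As before, write $\kappa=\min\{|i-j|,q\}$.

For the truncated linear metric, take $f(z)=|z|$, $\delta=M$ and $q=\lceil\sqrt2M\rceil$. Then $G\le M+q-1$ and $\rho\ge M/2$, so $\lambda<5$. For $i<j$, summing over the intervals that contain both labels, only $i$, and only $j$ gives

$$D(i,j;u,v)\le(q-\kappa)\kappa+\sum_{t=0}^{\kappa-1}(M+t)+\sum_{t=q-\kappa}^{q-1}(M+t)=\kappa\,(2q+2M-\kappa-1).$$

If $|i-j|\le M$, dividing by $q\,d(i,j)=q\kappa$ gives at most $2+2M/q$. Otherwise $d(i,j)=M$. The right side increases with $\kappa$ on $[1,q]$, so dividing by $qM$ gives at most $2+(q-1)/M$. Hence $B\le2+\sqrt2$.

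For the truncated quadratic distance, take $f(z)=z^2$ and $\delta=q=\lceil\sqrt M\rceil$. Then $G\le4q^2\le16M$ and $\rho\ge M/4$, so $\lambda\le64$. Moreover, $D(i,j;u,v)\le q\kappa^2+8\kappa q^2$ and $d(i,j)\ge\kappa^2/4$. Hence $B\le4+32q=O(\sqrt M)$.

The corollary follows from Theorem 3, with $r=O(\log(1/\epsilon))$ in the first two cases and $r=0$ in the third. $\square$
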